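# Convexity of Lagrange Functionals with Higher Order Derivatives: Null Lagrangians and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient conditions of optimality for Lagrange problems are usually derived from convexity of the Lagrangian, although only convexity of the functional is needed. We determine how the two properties are related. For a continuous first order Lagrangian in one scalar unknown, the functional is convex for fixed ends if and only if the Lagrangian becomes convex after a total derivative is added; in the time-dependent case this is meant in the sense of distributions. For every other order and dimension the equivalence fails, already for autonomous polynomials of degree four. For one scalar unknown and every sufficiently high order, no algorithm decides whether a polynomial Lagrangian with rational coefficients generates a convex functional. Consequently, no algorithm decides whether the Euler–Poisson equation of such a Lagrangian is sufficient for optimality under all boundary data and all linear loads.

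*Mathematics Subject Classification.* 49K05; 49K21; 26B25; 03D35

*Keywords.* Higher order, Euler–Poisson, convex functional, null Lagrangian, undecidability

## 1. Introduction

Convexity is the standard hypothesis under which a stationarity condition becomes sufficient for a global minimum. In optimal control this principle is associated with Mangasarian [7].

In the paper [6], Mahmudov develops it for Lagrange problems with higher order differential inclusions and endpoint constraints. His Theorem 3.1 assumes that the Lagrangian is jointly convex in the unknown and its derivatives. His Corollary 4.1 shows that the Euler–Poisson equation is necessary and sufficient if the Lagrangian lies above its tangent plane along the extremal.

Pointwise convexity is more than the argument needs. For example, $x'^2-x^2$ is not convex, but its integral over $[0,1]$ is convex for fixed ends. The explanation is that it becomes convex when the total derivative of $x^2\tan(t-\frac12)$ is added. Such a term, a null Lagrangian, changes neither the minimizers nor the Euler–Poisson equation. This suggests two questions about the scope of the method of [6]. Does every convex functional arise from a convex Lagrangian in this way? If not, is there some other verifiable condition on the Lagrangian that is equivalent to convexity of the functional?

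For quadratic Lagrangians the first question belongs to the theory of the Riccati inequality; see Willems [11]. In the paper [13], Zeidan uses Riccati inequalities to go beyond convexity near a given extremal. These constructions concern a single quadratic form, whereas we need one null Lagrangian that works along all arcs.

In the paper [4], Griewank and Toint study the finite-dimensional analogue of the first question: when can a convex sum of functions of few variables be rewritten with convex summands?

In the paper [1], Ahmadi, Olshevsky, Parrilo and Tsitsiklis prove that convexity of a polynomial is NP-hard to decide. It is nevertheless decidable, by Tarski's theorem [10]. Undecidable problems are known for expressions containing the sine [9] and for algebraic differential equations [2]. Recent results of this kind concern stability in model predictive control [5] and in switched linear systems [14]. We are not aware of an earlier answer to either question for nonquadratic integral functionals.

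Let $m$ be the order of the Lagrangian and $n$ the number of unknown functions. We show that the first question has a positive answer exactly when $m=n=1$. We show that the second has a negative answer for $n=1$ and all large $m$, if "verifiable" means that the condition has finite certificates which an algorithm can check. The paper is organized as follows.

In Section 2 we define the two kinds of convexity and relate them to the Euler–Poisson equation.

In Section 3 we characterize convex functionals of any order by a dissipation inequality. We deduce the positive answer for $m=n=1$, and give counterexamples for all $mn\ge2$.

In Section 4 we prove the undecidability theorem. The order that it requires is large, and we make no attempt to minimize it.

In Section 5 we apply these results to the Euler–Poisson equation and to higher order differential inclusions.

## 2. Notations and preliminaries

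Let $I$ be an open interval. Let $L(t,\xi)$, $\xi=(\xi_0,\dots,\xi_m)$, be continuous on $I\times(\mathbb R^n)^{m+1}$. An *arc* is a function of class $W^{m,\infty}$ on a compact subinterval of $I$. We write

$$jx=(x,x',\dots,x^{(m)}),\qquad \mathbf x=(x,x',\dots,x^{(m-1)}),$$

and consider the problem

$$(P_L)\qquad \text{minimize } J[x]=\int_{t_0}^{t_1}L(t,jx(t))\,dt,\qquad \mathbf x(t_0),\ \mathbf x(t_1)\ \text{prescribed}.$$

Our $m$ corresponds to $m-1$ in [6].

**Definition 2.1.** *The functional $J$ is convex with fixed ends on $I$ if it is convex on the feasible set of every problem $(P_L)$ with $[t_0,t_1]\subset I$.*

We say that $L$ is $C^2$ in $\xi$ if its $\xi$-derivatives up to order two are continuous in $(t,\xi)$. In this case put

$$q(t,\xi;\eta)=\langle\nabla_\xi^2L(t,\xi)\eta,\eta\rangle,\qquad Q_{[t_0,t_1]}(x,h)=\int_{t_0}^{t_1}q(t,jx;jh)\,dt .$$

For smooth $L$, the Euler–Poisson equation with load $f$ is

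$$\sum_{k=0}^m(-1)^k\frac{d^k}{dt^k}\,L_{\xi_k}(t,jx)=f(t). \tag{1}$$

**Lemma 2.2.** *If $L$ is $C^2$ in $\xi$, the following conditions are equivalent.*

(a) *$J$ is convex with fixed ends on $I$.*

(b) *$Q_{[t_0,t_1]}(x,h)\ge0$ for all arcs $x,h$ with $\mathbf h(t_0)=\mathbf h(t_1)=0$.*

(c) *$\int_Iq(t,jx;jh)\,dt\ge0$ for all $x\in C^\infty(I)$ and $h\in C_c^\infty(I)$.*

*If $L$ is smooth, they are also equivalent to the next one.*

(d) *For every $[t_0,t_1]\subset I$ and every smooth $f$, each smooth solution of (1) minimizes $J[x]-\int\langle f,x\rangle dt$ among the arcs with the same boundary data.*

*Proof.* Since $Q(x,h)$ is the second derivative of $\lambda\mapsto J[x+\lambda h]$ at zero, (a) and (b) are equivalent. They imply (c). To pass from (c) to (b), extend $h$ by zero and $x$ by Taylor polynomials, mollify, and use dominated convergence.

A stationary point of a convex functional is a minimizer, so (a) implies (d). Conversely, every smooth $x$ solves (1) for some smooth $f$. Under (d) it is a minimizer of the loaded problem, which gives (c). □

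If $L$ is a polynomial in $(t,\xi)$ and $I=(0,1)$, these conditions extend to $[t_0,t_1]=[0,1]$, because $C_c^\infty(0,1)$ is dense in $H_0^m(0,1)$.

For $\Phi=\Phi(t,\xi_0,\dots,\xi_{k-1})$, the total derivative is

$$D\Phi=\Phi_t+\sum_{l=0}^{k-1}\langle\xi_{l+1},\Phi_{\xi_l}\rangle .$$

**Definition 2.3.** *The Lagrangian $L$ is convexifiable on $I$ if there are $k\ge m$ and a distribution $\Phi$ on $I\times(\mathbb R^n)^k$ such that $\tilde L=L+D\Phi$ is convex in $(\xi_0,\dots,\xi_k)$. This means that the distribution $\partial_e^2\tilde L$ is nonnegative for every direction $e$ in these variables.*

For $\Phi\in C^1$ this is ordinary convexity at each $t$, and the term $D\Phi$ changes $J$ only by boundary terms.

**Lemma 2.4.** *In Definition 2.3 one may take $k=m$.*

*Proof.* Let $k>m$, and let $e'$ be a direction in the variable $\xi_k$. Then $\partial_{e'}^2\tilde L=0$. Hence $\partial_e^2\tilde L+2\lambda\,\partial_e\partial_{e'}\tilde L\ge0$ for all $e$ and all real $\lambda$, which forces $\partial_e\partial_{e'}\tilde L=0$. Thus $\Phi_{\xi_{k-1}}=\tilde L_{\xi_k}$ is a distribution $c(t)$ of $t$ alone.

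The distribution $\Phi-\langle c,\xi_{k-1}\rangle$ does not depend on $\xi_{k-1}$, and $D\langle c,\xi_{k-1}\rangle$ is linear in $\xi$. So $k$ can be lowered by one. □

## 3. Necessary and sufficient conditions of convexity for $(P_L)$

We begin with a criterion valid for all $m$ and $n$. Its proof is Willems' construction of the required supply [12], applied to the second variation. Inequalities of this type are known in control theory as differential dissipativity [3].

**Theorem 3.1.** *Let $L$ be $C^2$ in $\xi$. Then $J$ is convex with fixed ends on $I$ if and only if there is a locally bounded upper semicontinuous function $W(t,\mathbf x,\mathbf h)$ such that*

$$W(t,\mathbf x,\lambda\mathbf h)=\lambda^2W(t,\mathbf x,\mathbf h)\quad\text{for all real }\lambda,$$

*and, for all arcs $x,h$,*

$$W(t_1,\mathbf x(t_1),\mathbf h(t_1))-W(t_0,\mathbf x(t_0),\mathbf h(t_0))\le Q_{[t_0,t_1]}(x,h). \tag{2}$$

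*Proof.* Since $W(t,\mathbf x,0)=0$, inequality (2) gives condition (b) of Lemma 2.2.

Conversely, assume (b). Let $W(t,\mathbf x,\mathbf h)$ be the infimum of $Q_{[s,t]}(x,h)$ over all $s<t$ in $I$ and all arcs with $\mathbf h(s)=0$, $\mathbf x(t)=\mathbf x$, $\mathbf h(t)=\mathbf h$. Homogeneity follows by scaling $h$, and for $\lambda=0$ from (b). Concatenation of arcs gives (2).

A competitor for one point $(t,\mathbf x,\mathbf h)$ becomes a competitor for any nearby point after a small time shift and the addition of small polynomials. Its cost changes continuously. Hence $W$ is upper semicontinuous and locally bounded above.

For the lower bound, continue any competitor to $[t,t+\tau]$. Take for $x$ the Taylor polynomial with data $\mathbf x$, and for $h$ the Hermite polynomial joining $\mathbf h$ to $0$. By (b), $W(t,\mathbf x,\mathbf h)\ge-Q_{[t,t+\tau]}(x,h)$. The right side is continuous in $(t,\mathbf x,\mathbf h)$. □

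A null Lagrangian corresponds to the special choice $W=-\langle\nabla^2_{\mathbf x}\Phi\,\mathbf h,\mathbf h\rangle$. When $m=n=1$, every homogeneous $W$ has this form. This leads to the next theorem, in which no differentiability is assumed.

**Theorem 3.2.** *Let $m=n=1$, and let $L(t,x,v)$ be continuous. Then $J$ is convex with fixed ends on $I$ if and only if $L$ is convexifiable on $I$. The distribution $\Phi(t,x)$ can be chosen to be a locally bounded function.*

*If $L$ does not depend on $t$ and $I=\mathbb R$, these conditions hold if and only if $L(x,v)+\varphi(x)v$ is a convex function for some continuous $\varphi$.*

*Proof.* Let $L$ be convexifiable, with $k=1$ by Lemma 2.4. Convolve $L+D\Phi$ with a nonnegative mollifier in $(t,x)$. We obtain $L_\epsilon+D\Phi_\epsilon$, where $\Phi_\epsilon$ is smooth. This function is continuous and is convex in $(x,v)$. Hence the functional of $L_\epsilon$ is convex with fixed ends on a slightly smaller interval. Letting $\epsilon\to0$ gives convexity of $J$.

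For the converse, suppose first that $L$ is $C^2$ in $(x,v)$. The function of Theorem 3.1 is $W=R(t,x)h^2$, where $R$ is Borel and locally bounded. Fix real $v,\theta$ and apply (2) to the arcs $x+rv$ and $e^{\theta r}$, $0\le r\le s$:

$$e^{2\theta s}R(t+s,x+sv)-R(t,x)\le\int_0^se^{2\theta r}q(t+r,x+rv,v;1,\theta)\,dr .$$

Integrate against a nonnegative test function of $(t,x)$, divide by $s$, and let $s\to0$. In the sense of distributions,

$$R_t+vR_x+2\theta R\le L_{xx}+2\theta L_{xv}+\theta^2L_{vv}. \tag{3}$$

Define $\Phi$ by $\Phi_{xx}=-R$ and $\Phi(t,0)=\Phi(t,1)=0$. For $\tilde L=L+\Phi_t+v\Phi_x$ we have

$$\tilde L_{xx}=L_{xx}-R_t-vR_x,\qquad \tilde L_{xv}=L_{xv}-R,\qquad\tilde L_{vv}=L_{vv}.$$

Thus (3) says that the second derivative of $\tilde L$ in every direction $(1,\theta)$ is nonnegative. The direction $(0,1)$ follows in the limit.

We also need a bound for $\Phi$ that involves no derivatives of $L$. Let $g(r)=1-|r-t|/\tau$, where $[t-\tau,t+\tau]\subset I$. Put

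$$S^-(t,x)=\int_{t-\tau}^tL(r,xg,xg')\,dr,\qquad S^+(t,x)=\int_t^{t+\tau}L(r,xg,xg')\,dr .$$

Inequality (2) for the arc $xg$ and the variation $g$ gives $-S^+_{xx}\le R\le S^-_{xx}$. So $\Phi+S^-$ is convex in $x$ and $\Phi-S^+$ is concave. Comparing each with its chord through $x=0$ and $x=1$, we get for $\ell\ge1$

$$\sup_{|x|\le\ell}|\Phi(t,x)|\le C_\ell\sup_{|x|\le\ell}\big(|S^-(t,x)|+|S^+(t,x)|\big). \tag{4}$$

Now let $L$ be merely continuous. With a nonnegative mollifier $\varrho_\epsilon$, put

$$L^\epsilon(t,x,v)=\iint L(t,x+a+bt,v+b)\,\varrho_\epsilon(a,b)\,da\,db .$$

This Lagrangian is $C^2$ in $(x,v)$ and tends to $L$ locally uniformly. Its functional is an average of translates of $J$, so it is convex with fixed ends. By (4), the corresponding functions $\Phi^\epsilon$ are uniformly bounded on compact sets. A local weak\* limit $\Phi$ of a subsequence makes $L+D\Phi$ convex.

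Finally, let $L$ be autonomous and $I=\mathbb R$. With $\tau=1$, estimate (4) shows that this limit is bounded on every strip $\mathbb R\times[-\ell,\ell]$. The averages $T^{-1}\int_0^T\Phi(t+s,x)\,ds$ also convexify $L$, and their $t$-derivatives are $O(1/T)$ on each strip. A weak\* limit is therefore a function $\Phi(x)$.

Then $L(x,v)+v\Phi'(x)$ is a convex distribution on $\mathbb R^2$, hence a continuous convex function. It follows that $\varphi=\Phi'$ is continuous. Conversely, $\varphi(x)v$ is a total derivative for every continuous $\varphi$. □

Theorem 3.2 does not extend to any other pair $(m,n)$.

**Theorem 3.3.** *Let $mn\ge2$. Define*

$$L=|y'|^2+y_1^2\,y_2'+|y|^4,\qquad y=x^{(m-1)},\qquad\text{if }n\ge2, \tag{5}$$

$$L=y''^2+y\,y'^2+y'^4+y^4+y^2,\qquad y=x^{(m-2)},\qquad\text{if }n=1. \tag{6}$$

*Then $Q(x,h)\ge\int|h^{(m)}|^2dt$ for all smooth $x$ and all $h\in C_c^\infty(\mathbb R)$. In particular, $J$ is convex with fixed ends on $\mathbb R$. However, $L$ is not convexifiable on any interval.*

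*Proof.* Let $g$ be the variation of $y$. In case (5), integration by parts in the term $g_1^2y_2'$ gives

$$\tfrac12Q=\int\Big(|g'|^2+2g_1(y_1g_2'-y_2g_1')+2|y|^2|g|^2+4\langle y,g\rangle^2\Big)dt .$$

The second summand is at most $\frac12|g'|^2+2|y|^2|g|^2$ in absolute value. This proves the inequality.

In case (6) we use $\int yg'^2=-\int(y'gg'+ygg'')$ and obtain

$$\tfrac12Q=\int\Big(g''^2-ygg''+y'gg'+6y'^2g'^2+6y^2g^2+g^2\Big)dt\ \ge\ \tfrac12\int g''^2dt .$$

Suppose that $\tilde L=L+D\Phi$ is convex, with $k=m$ by Lemma 2.4. In both cases

$$\tilde L=|\xi_m|^2+\langle A,\xi_m\rangle+A_0,$$

where $A$ and $A_0$ are distributions in $(t,\xi_0,\dots,\xi_{m-1})$. For a direction $e$ in $\xi_0,\dots,\xi_{m-1}$, we have $\langle\partial_e^2A,\xi_m\rangle+\partial_e^2A_0\ge0$ for all $\xi_m$. Hence $\partial_e^2A=0$. By polarization,

$$\text{all second derivatives of } A \text{ with respect to } \xi \text{ vanish.} \tag{7}$$

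In case (5), $A_1=\Phi_{y_1}$ and $A_2=\Phi_{y_2}+y_1^2$. Therefore $\partial_{y_1}^2A_2-\partial_{y_1}\partial_{y_2}A_1=2$, contrary to (7).

In case (6), write $y=\xi_{m-2}$ and $v=\xi_{m-1}$, so that $A=\Phi_v$. By (7), $A_v$ and $A_y$ depend only on $t$. Since $\partial_v^2D\Phi=D\Phi_{vv}+2\Phi_{vy}$, we get

$$\tilde L_{vv}=2y+12v^2+c(t)$$

for some distribution $c$. Apply this to a fixed nonzero nonnegative test function translated towards $y=-\infty$. The result is eventually negative, a contradiction. □

## 4. Undecidability of convexity for scalar problems of higher order

In this section the unknown $x$ is scalar. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [8] in the following form. There is a polynomial $p(e,a_1,\dots,a_\kappa)$ with integer coefficients such that

$$H=\{e\in\mathbb N:\ p(e,a)=0\text{ for some }a\in\mathbb Z^\kappa\}$$

is the halting set. In particular, the complement of $H$ is not recursively enumerable.

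**Theorem 4.1.** *There is $m_0$ with the following property. Let $m\ge m_0$, and put*

$$\delta=\tfrac18\left(\tfrac34\right)^{2m},\qquad\chi(t)=(4t(1-t))^{2m}.$$

*From $e\in\mathbb N$ one can compute an autonomous polynomial $L_e(x,x',\dots,x^{(m)})$, with rational coefficients and degree bounded independently of $e$, such that the following hold.*

(a) *If $e\notin H$, then $Q_{[0,1]}(x,h)\ge\frac\delta4\|h\|^2_{H^m}$ for all $x,h\in C^m[0,1]$. Moreover, $J$ is convex with fixed ends on $\mathbb R$, and the functional of $\chi L_e$ is convex on $C^m[0,1]$.*

(b) *If $e\in H$, then $Q_{[0,1]}(x,1)\le-\frac\delta2$ for some smooth $x$. Moreover, $J$ is not convex with fixed ends on $\mathbb R$, and the functional of $\chi L_e$ is not convex with fixed ends on $(0,1)$.*

*Consequently, for scalar polynomial Lagrangians of order $m$ with rational coefficients, each of these properties is undecidable:*

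1. *convexity of $J$ on $C^m[0,1]$, for autonomous $L$;*
2. *convexity with fixed ends on $\mathbb R$, for autonomous $L$;*
3. *convexity with fixed ends on $(0,1)$, for $L$ depending polynomially on $t$.*

The margins in (a) and (b) do not depend on $e$. So the first property remains undecidable when borderline cases are excluded.

The proof rests on three lemmas. The first detects integers by a polynomial in a vector function and its derivative. The second carries this vector function in the derivatives of one scalar function. The third inserts the resulting polynomial into a second variation.

The use of a polynomial weight to round approximate zeros, in the first lemma, is an idea of Richardson [9].

**Lemma 4.2.** *Let $p\in\mathbb Z[a_1,\dots,a_\kappa]$ have degree at most $\Delta$, and let $d=4\kappa+2$. One can compute a nonnegative integer polynomial $V_0(z,z')$ on $\mathbb R^{2d}$, of degree bounded in terms of $\Delta$, with these properties.*

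(a) *If $p$ has no integer zero, then $\int V_0(z,z')\,dt\ge1$ for every $C^1$ curve $z$ on an interval of length $\frac12$.*

(b) *If $p$ has an integer zero, then $V_0(z,z')\equiv0$ along some smooth periodic curve.*

*Proof.* Write $z=(a,\sigma,u,w)\in\mathbb R^\kappa\times\mathbb R^\kappa\times\mathbb C\times\mathbb C^\kappa$. Put

$$\rho=1+|a|^2,\qquad \psi_j=(\operatorname{Im}w_j)^2+\sigma_j^2-\rho\,(\operatorname{Im}u)^2,$$

$$E=p(a)^2+|a'|^2+|u'-16iu|^2+(|u|^2-1)^2+\sum_{j=1}^\kappa\Big(|w_j'-16ia_jw_j|^2+(|w_j|^2-1)^2+\psi_j^2\Big).$$

Let $\nu=4\Delta+4$ and $V_0=K^2\rho^{2\nu}E$. The integer $K\ge100\cdot3^\nu$ is fixed below.

(b) Let $a$ be constant and equal to an integer zero of $p$. Take

$$u=e^{16it},\qquad w_j=e^{16ia_jt},\qquad \sigma_j=\sin16t\,\sqrt{\rho-\Big(\frac{\sin16a_jt}{\sin16t}\Big)^2}.$$

The quotient is a trigonometric polynomial of modulus at most $|a_j|<\sqrt\rho$. So $\sigma_j$ is smooth, and $E\equiv0$.

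(a) Suppose that $\int_0^{1/2}V_0\,dt<1$. We find an integer zero of $p$. Let $\alpha=a(0)$ and $\rho_0=1+|\alpha|^2$. Since $\int|a'|^2<1$, we have $|a(t)-\alpha|\le1$, and hence $\rho_0/3\le\rho(t)\le3\rho_0$. It follows that

$$\int_0^{1/2}E\,dt\le\varepsilon^2,\qquad \varepsilon:=K^{-1}(3/\rho_0)^\nu\le10^{-2}.$$

Each quantity squared in $E$ therefore has $L^1$ norm at most $\varepsilon$, and has modulus at most $2\varepsilon$ at some point. In particular $|a-\alpha|\le\varepsilon$. Below, the constants in $O(\cdot)$ are absolute.

The functions $e^{-16it}u$ and $\exp(-16i\int_0^ta_j)\,w_j$ have total variation at most $\varepsilon$. Each has modulus $1+O(\varepsilon)$ at some point. Thus, for suitable constants $\theta_j$,

$$u=e^{i(16t+\theta_0)}+O(\varepsilon),\qquad w_j=e^{i(16\alpha_jt+\theta_j)}+O(\varepsilon).$$

Choose zeros $t_1$ and $t_2=t_1+\pi/16$ of $\sin(16t+\theta_0)$ in $[0,\pi/8]$. The intervals $[t_l,t_l+\sqrt\varepsilon]$ lie in $[0,\frac12]$, and $\operatorname{Im}u=O(\sqrt\varepsilon)$ on them. For each $j$, both intervals contain a point where $|\psi_j|\le\sqrt\varepsilon$. At such a point

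$$(\operatorname{Im}w_j)^2\le|\psi_j|+\rho\,(\operatorname{Im}u)^2=O(\rho_0\sqrt\varepsilon).$$

Moving back to $t_l$ changes the angle $16\alpha_jt+\theta_j$ by $O(\sqrt{\rho_0\varepsilon})$. Hence

$$\sin(16\alpha_jt_l+\theta_j)=O(\rho_0^{1/2}\varepsilon^{1/4}),\qquad l=1,2 .$$

These two angles differ by $\pi\alpha_j$. Therefore $\operatorname{dist}(\alpha_j,\mathbb Z)=O(\rho_0^{1/2}\varepsilon^{1/4})$.

Let $\bar a$ be an integer point nearest to $\alpha$. At some time $|p(a(t))|\le2\varepsilon$. The mean value theorem gives

$$|p(\bar a)|\le C_p\,\rho_0^{\Delta+1}\varepsilon^{1/4}=C_p\,3^{\Delta+1}K^{-1/4},$$

where $C_p$ is computable from $p$. Choose $K$ so that the right side is less than one. Since $p(\bar a)$ is an integer, it is zero. □

**Lemma 4.3.** *Let $d\ge1$, $r=4d+3$, $k\ge3$ and $m=k+r+3$. One can compute a polynomial map $Z(x',\dots,x^{(m-1)})$ into $\mathbb R^d$, with rational coefficients and degree at most $2r+2$, that has the following property. For every smooth periodic $z:\mathbb R\to\mathbb R^d$ there are smooth scalar functions $x_\epsilon$ along which, uniformly on $\mathbb R$ as $\epsilon\to0$,*

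$$Z\to z,\qquad DZ\to z', \tag{8}$$

$$x_\epsilon+x_\epsilon''=O(\epsilon^k),\qquad x_\epsilon^{(l)}=O(\epsilon^{-r-1})\quad(1\le l\le m). \tag{9}$$

It is essential that the degree bound and the exponent $r+1$ do not depend on $k$.

*Proof.* For $1\le j\le d+1$, Hermite interpolation gives $P_j\in\mathbb Q[\tau]$ of degree at most $r$ with

$$P_j(l)=\delta_{jl},\qquad P_j'(l)=0\qquad(l=\pm1,\dots,\pm(d+1)). \tag{10}$$

Write $\partial=d/dt$. For a real function $y$, the terms of odd degree in $\epsilon$ cancel in $|P_j(-i\epsilon\partial)y|^2$. So this expression equals $B_j(\epsilon^2;y)$, where

$$B_j(\mu;y)=\sum_{\substack{0\le s,s'\le r\\ s+s'\text{ even}}}B_{jss'}\,\mu^{(s+s')/2}\,y^{(s)}y^{(s')},\qquad B_{jss'}\in\mathbb Q .$$

Define

$$Z_j=B_j(\mu;y)-B_{d+1}(\mu;y),\qquad\mu=x'^2+x''^2,\qquad y=x^{(k)}+x^{(k+2)} .$$

This map has the stated order and degree.

Given $z$, choose a constant $c_{d+1}$ with $c_{d+1}^2>\max|z|$, and let $c_j=(c_{d+1}^2+z_j)^{1/2}$ for $j\le d$. Put

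$$x_\epsilon=\epsilon\cos t+\epsilon^{k+2}\sum_{0<|l|\le d+1}(il)^{-k-2}c_{|l|}(t)\,e^{ilt/\epsilon}.$$

This function is real and satisfies (9). The first term encodes the scale $\epsilon$, and the sum encodes $z$ in the amplitudes of fast oscillations.

Write $g=O_1(\epsilon^s)$ if $\sup|g|+\epsilon\sup|g'|=O(\epsilon^s)$. These estimates are preserved under products, with the exponents added. Along $x_\epsilon$,

$$\mu/\epsilon^2=1+O_1(\epsilon^{k-1})=1+O_1(\epsilon^2).$$

Also $y=\sum_lc_l^\epsilon e^{ilt/\epsilon}$, where

$$c_l^\epsilon=(il)^{-k-2}(il+\epsilon\partial)^k\big(\epsilon^2+(il+\epsilon\partial)^2\big)c_{|l|}.$$

The functions $c_l^\epsilon$ tend to $c_{|l|}$ uniformly with all derivatives. In particular $\epsilon^sy^{(s)}=O_1(1)$, and so

$$B_j(\mu;y)=B_j(\epsilon^2;y)+O_1(\epsilon^2).$$

By (10) and Taylor's formula for the polynomial $P_j$,

$$P_j(-i\epsilon\partial)y=\sum_le^{ilt/\epsilon}P_j(l-i\epsilon\partial)c_l^\epsilon=c_j^\epsilon e^{ijt/\epsilon}+O_1(\epsilon^2).$$

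Thus $Z_j=|c_j^\epsilon|^2-|c_{d+1}^\epsilon|^2+O_1(\epsilon^2)$. The remainder has derivative $O(\epsilon)$, and (8) follows. □

The next lemma adapts a device from [1]: an added convex polynomial absorbs the unwanted blocks of a Hessian.

**Lemma 4.4.** *Let $\phi(\zeta)$ be a polynomial with rational coefficients, of degree at most $N$, where $N\ge2$. Put $S=1+b^4+|\zeta|^2$ for $b\in\mathbb R$. One can compute an integer $C$ such that*

$$G(b,\zeta)=\tfrac12b^2\phi(\zeta)+CS^N$$

*satisfies, at every point and in every direction $(\beta,\eta)$,*

$$\partial^2_{(\beta,\eta)}G\ge\phi(\zeta)\beta^2+|\eta|^2, \tag{11}$$

$$G_{bb}\le\phi(\zeta)+16CN^2b^2S^{N-1}. \tag{12}$$

*Proof.* Compute an integer $C_1$ such that $|\nabla\phi|$ and $b^2\|\nabla^2\phi\|$ are at most $C_1S^{N-1}$. The second derivative of $\frac12b^2\phi$ is

$$\phi\beta^2+2b\beta\langle\nabla\phi,\eta\rangle+\tfrac12b^2\langle\nabla^2\phi\,\eta,\eta\rangle\ \ge\ \phi\beta^2-C_1S^{N-1}\big(b^2\beta^2+\tfrac32|\eta|^2\big).$$

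The second derivative of $S^N$ is at least $NS^{N-1}(12b^2\beta^2+2|\eta|^2)$. So $C=C_1+1$ gives (11). Finally,

$$(S^N)_{bb}=12Nb^2S^{N-1}+16N(N-1)b^6S^{N-2},$$

and $b^4\le S$ gives (12). □

*Proof of Theorem 4.1.* Apply Lemma 4.2 to $p(e,\cdot)$. The number $d$ and a bound $N_0$ for the degree of $V_0$ do not depend on $e$. Put

$$r=4d+3,\qquad N=(2r+2)N_0,\qquad m_0=(r+1)N+r+3 .$$

For $m\ge m_0$ let $k=m-r-3$, so that $k\ge(r+1)N$. Take $Z$ from Lemma 4.3. With $\zeta=(x',\dots,x^{(m)})$, the polynomial

$$V(\zeta)=V_0(Z,DZ)$$

is nonnegative and has degree at most $N$. Apply Lemma 4.4 to $\phi=V-\delta$, and define

$$L_e=G\big(x+x'',\ (x',\dots,x^{(m)})\big).$$

A variation $h$ corresponds to the direction $\beta=h+h''$, $\eta=(h',\dots,h^{(m)})$. Note that $\beta'^2\le2|\eta|^2$.

(a) Let $e\notin H$ and $x,h\in C^m[0,1]$. Along $x$, the map $Z$ is a $C^1$ curve with derivative $DZ$. Lemma 4.2 gives $\int_{1/4}^{3/4}V\,dt\ge1$. Hence at some $t_*\in[\frac14,\frac34]$,

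$$\beta(t_*)^2\le\int_{1/4}^{3/4}V\beta^2dt .$$

Let $\omega$ be either of the weights $1$ and $\chi$, and put $c=(3/4)^{2m}=8\delta$. Then $\omega\le1$, and $\omega\ge c$ on $[\frac14,\frac34]$. Since $\omega$ is unimodal, $\omega(s)\ge c\,\omega(t)$ for $s$ between $t_*$ and $t$. Therefore, for every $t$,

$$\omega(t)\beta(t)^2\le2\beta(t_*)^2+\frac2c\int_0^1\omega\beta'^2ds\le\frac4c\int_0^1\omega\,(V\beta^2+|\eta|^2)\,ds . \tag{13}$$

By (11) and (13), the second variation for $\omega L_e$ is at least

$$\int_0^1\omega\big((V-\delta)\beta^2+|\eta|^2\big)dt\ \ge\ \frac12\int_0^1\omega\,(V\beta^2+|\eta|^2)\,dt\ \ge\ 0 . \tag{14}$$

This proves convexity on $C^m[0,1]$ for both weights.

For $\omega=1$, estimates (13) and (14) give $Q\ge\frac\delta2\int\beta^2+\frac14\int|\eta|^2$. Since $h=\beta-h''$, we have

$$\|h\|_{H^m}^2=\int(h^2+|\eta|^2)\le2\int\beta^2+3\int|\eta|^2,$$

and hence $Q\ge\frac\delta4\|h\|^2_{H^m}$. By autonomy, (14) with $\omega=1$ holds on every interval of length one. Summing over such intervals gives convexity with fixed ends on $\mathbb R$.

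(b) Let $e\in H$. Take the periodic curve $z$ of Lemma 4.2 and the functions $x_\epsilon$ of Lemma 4.3. By (8), $V\to0$ uniformly along $x_\epsilon$. By (9),

$$b^2S^{N-1}=O\big(\epsilon^{2k-2(r+1)(N-1)}\big)\to0 .$$

Fix $\epsilon$ so small that (12) gives

$$G_{bb}\le-\delta/2\quad\text{along }x_\epsilon,\text{ on all of }\mathbb R. \tag{15}$$

The Hessian of $L_e$ is bounded along this fixed arc. We use three variations.

First, $h\equiv1$ has $(\beta,\eta)=(1,0)$. So $Q_{[0,1]}(x_\epsilon,1)\le-\delta/2$.

Second, let $h(t)=g(t/T)$ with $0\ne g\in C_c^\infty(\mathbb R)$. Then $(\beta,\eta)=(h,0)+O(1/T)$ on a support of length $O(T)$. By (15),

$$Q\le-\frac\delta2\,T\int g^2+O(1),$$

which is negative for large $T$.

Third, take $h_\tau\in C_c^\infty(0,1)$ equal to $1$ on $[\tau,1-\tau]$, with $h_\tau^{(l)}=O(\tau^{-l})$ for $0\le l\le m$. On the two remaining intervals $\chi\le(4\tau)^{2m}$. They contribute $O(\tau)$ to the second variation for $\chi L_e$. This second variation therefore tends to $\int_0^1\chi G_{bb}\,dt<0$ as $\tau\to0$.

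This proves (b). An algorithm for any of the properties 1–3 would decide membership in $H$. □

**Remark 4.5.** For first order problems, many unknowns can replace the high order. Take unknowns $(b,z)\in\mathbb R^{1+d}$, and let $\zeta=(z,z')$, $\phi=V_0-\frac14$ and $L=G(b,\zeta)+b'^2$.

If $e\notin H$, then (11) and the estimate $\int\beta^2\le2\int V_0\beta^2+2\int\beta'^2$ show that $J$ is convex on $C^1([0,1],\mathbb R^{1+d})$. If $e\in H$, take $b\equiv0$, the periodic curve $z$, and the variation $\beta\equiv1$ of $b$ alone. Then $Q=-\frac14$. So convexity is also undecidable for $m=1$ and $n=4\kappa+3$.

## 5. Applications to the Euler–Poisson equation and to differential inclusions

Call the Euler–Poisson equation of a smooth Lagrangian *universally sufficient on $I$* if condition (d) of Lemma 2.2 holds. Thus it is sufficient for a global minimum under all boundary data and all smooth loads.

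**Corollary 5.1.**

(a) *For smooth $L$ with $m=n=1$, the Euler–Poisson equation is universally sufficient on $I$ if and only if $L$ is convexifiable on $I$.*

(b) *For $mn\ge2$, it is universally sufficient on $\mathbb R$ for the Lagrangians (5) and (6), which are not convexifiable on any interval.*

(c) *For $n=1$ and $m\ge m_0$, the set of rational polynomials $L(t,x,\dots,x^{(m)})$ for which it is universally sufficient on $(0,1)$ is not recursively enumerable. The same holds for autonomous polynomials on $\mathbb R$.*

*Proof.* Parts (a) and (b) follow from Lemma 2.2 and Theorems 3.2 and 3.3. In (c), an enumeration of either set would enumerate the complement of $H$, by Theorem 4.1. □

Part (c) applies to every sound test based on finite certificates that an algorithm can check. Examples are a polynomial null Lagrangian, a polynomial function $W$ in (2), and a representation of the second variation as a sum of squares after integration by parts. Each such test misses some Lagrangian whose Euler–Poisson equation is universally sufficient.

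We finally return to the problem $(P_H)$ of [6] with fixed endpoint data:

$$(P_H)\qquad\begin{aligned}&\text{minimize }J[x]=\int_0^1L(t,jx)\,dt,\\ &x^{(m+1)}(t)\in F(jx(t),t)\ \text{ a.e.},\qquad jx(0),\ jx(1)\ \text{prescribed}.\end{aligned}$$

Here $x\in W^{m+1,1}$, and $F(\cdot,t)$ has convex graph. Theorem 3.1 and Remark 4.2 of [6] state that, for continuous $L$ convex in $\xi$, a feasible $\tilde x$ is optimal if it satisfies the Euler–Lagrange inclusion (i) and the argmaximum condition (iv) of that paper. In these conditions $L$ enters only through its subdifferential along $\tilde x$.

**Corollary 5.2.** *Let $L$ and $\nabla_\xi L$ be continuous for $t\in[0,1]$. Let $J$ be convex on the feasible set of every problem $(P_L)$ on $[0,1]$. If a feasible $\tilde x$ satisfies conditions (i) and (iv) of [6], with the gradient of $L$ in place of its subdifferential, then $\tilde x$ is optimal in $(P_H)$.*

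*Proof.* Apply the quoted theorem to the linear Lagrangian $\langle\nabla_\xi L(t,j\tilde x(t)),\xi\rangle$. It gives $J'[\tilde x](x-\tilde x)\ge0$ for every feasible $x$. Convexity of $J$ on the segment from $\tilde x$ to $x$ yields $J[x]\ge J[\tilde x]$. □

By Theorem 3.3, this corollary covers Lagrangians that no null Lagrangian makes convex. The least order for which scalar convexity is undecidable remains open. In particular, we do not know whether it is decidable for $m=2$.
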